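\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand\bv{\bm{v}}
\newcommand\bw{\bm{w}}
\newcommand\cH{\mathcal{H}}
\newcommand\ta{\tilde{a}}
\DeclareMathOperator{\range}{range}

\begin{document}

\title[Eigenvalue bounds for the FETI-DP dual operator]
{A short proof of the eigenvalue bounds for the FETI-DP dual operator with corner constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the known bounds for the extremal eigenvalues of the unpreconditioned FETI-DP dual operator.
The setting is the Poisson problem in two or three dimensions, with linear elements on a quasi-uniform mesh and shape-regular subdomains that share a corner whenever they touch.
Each jump is estimated separately by the oscillations on two subdomains, so that neither a coarse interpolant nor a Poincar\'e or trace inequality is needed.
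We also shorten the proofs of the two accompanying results in [J.\ Korean Math.\ Soc., 58 (2021), pp.~791--797].
\end{abstract}

\maketitle

Bounds for the extremal eigenvalues of the FETI-DP dual operator $F$ were stated by Lee and Park in~\cite[Lemma~5]{LP:2017}.
In the corrigendum~\cite{LPP:2021}, Lee, Park, and Park disproved a strengthened Cauchy--Schwarz inequality behind the original argument, proved the bounds for $F$ anew, and corrected the bounds for the Schur complement $S$.
Their proof for $F$ follows Mandel and Tezaur~\cite{MT:2001}.
It subtracts a coarse interpolant, passes from nodal vectors to $L^2$-norms on subdomain boundaries, and applies a Poincar\'e-type lemma.
That lemma rests in turn on the Poincar\'e inequality, a generalized harmonic extension~\cite{XZ:1998}, and the discrete Sobolev inequality~\cite{BX:1991}.
More recently, Park~\cite[Section~7]{Park:2025} derived the two-dimensional bound from variational identities for Schur complements, again through Poincar\'e-type inequalities associated with the corners.

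The purpose of this note is to prove the same bounds, Proposition~\ref{Prop:F} below, by counting.
Since the jump between two subdomains vanishes at a common corner, its value at any other node is at most the sum of two oscillations.
It remains to bound an oscillation by the energy, which takes one integration along rays, and to count the nodes.
No result from the literature is used in the proofs.
Propositions~\ref{Prop:gamma}, \ref{Prop:F}, and~\ref{Prop:S} are the statements with the same numbers in the arXiv version of~\cite{LPP:2021}, and the proof of Proposition~\ref{Prop:F} does not depend on the other two.

We begin with the setting.
Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded polygonal or polyhedral domain with a conforming, shape-regular, quasi-uniform simplicial mesh of size $h$.
It is divided into nonoverlapping connected subdomains $\Omega_j$ of diameter at most $H$, where $H\ge h$, each a union of mesh elements.
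Each $\overline{\Omega}_j$ is also a union of closed convex elements, of volume $\gtrsim H^d$, of a conforming coarse mesh $\mathcal{T}_H$.
Here $a\lesssim b$ and $b\gtrsim a$ mean $a\le Cb$, with $C$ depending only on $\Omega$ and the shape constants of the two meshes.
By comparing volumes, a subdomain contains $\lesssim 1$ coarse elements and a node belongs to $\lesssim 1$ subdomains.
By comparing surface measures, $\partial\Omega_j$ contains $\lesssim (H/h)^{d-1}$ nodes.

The subdomain vertices are nodes, called corners, and they may lie on $\partial\Omega$.
We assume that
\begin{equation}
\label{corner}
\text{if }\overline{\Omega}_j\cap\overline{\Omega}_k\neq\varnothing\text{ with }j\neq k,\text{ then this intersection contains a corner.}
\end{equation}
This is implicit in~\cite{LPP:2021}.
There the nodal interpolant on $\mathcal{T}_H$ is continuous, which requires the coarse vertices on the interface to be corners, and two coarse elements that meet have a common vertex.

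Let $X_h^c$ consist of the families $v=(v_j)$ such that $v_j$ is continuous and piecewise linear on $\overline{\Omega}_j$, vanishes on $\partial\Omega_j\cap\partial\Omega$, and satisfies $v_j(c)=v_k(c)$ at every corner $c$ shared with another subdomain $\Omega_k$.
The form
\begin{equation*}
\ta(v,w)=\sum_j\int_{\Omega_j}\nabla v_j\cdot\nabla w_j\,dx
\end{equation*}
is positive definite on $X_h^c$, by~\eqref{corner} and the boundary condition.
Interface nodes in $\Omega$ other than corners are called dual nodes.
We split $v=v_I+v_c+v_\Delta$ according to its values at interior nodes, corners, and dual nodes.
The vector $\bv_\Delta$ lists the values $v_j(x)$ for all $j$ and all dual nodes $x\in\partial\Omega_j$.
Eliminating the interior and corner unknowns gives the positive definite Schur complement $S$:
\begin{equation}
\label{Schur}
\bv_\Delta^TS\bv_\Delta=\min\{\ta(w,w): w\in X_h^c,\ \bw_\Delta=\bv_\Delta\}.
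\end{equation}
The minimizer is denoted by $\cH^c(v_\Delta)$.
Finally, $B_\Delta$ is the signed Boolean jump matrix.
Each entry of $B_\Delta\bv_\Delta$ has the form $v_j(x)-v_k(x)$ for a dual node $x\in\partial\Omega_j\cap\partial\Omega_k$ with $j\neq k$, and no pair $\{j,k\}$ is used twice at the same node.

The inequality disproved in~\cite{LPP:2021} asserts that, for some $\gamma<1$ and all functions $v=\cH^c(v_\Delta)$,
\begin{equation}
\label{CS}
|\ta(v_I+v_\Delta,v_c)|\le\gamma\,\ta(v_I+v_\Delta,v_I+v_\Delta)^{1/2}\,\ta(v_c,v_c)^{1/2}.
\end{equation}
We keep the example of~\cite{LPP:2021}, but replace its computation of local harmonic extensions by a comparison of energies.

\begin{proposition}
\label{Prop:gamma}
On the unit square, \eqref{CS} cannot hold with a constant $\gamma<1$ independent of $h$ and $H$.
\end{proposition}
\begin{proof}
Take $n\times n$ square subdomains, each divided into $m\times m$ squares that are cut along a diagonal, where $m,n\ge2$.
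The energy of a linear function on one triangle is half the sum of its squared differences along the two legs.
Let $u\in X_h^c$ equal $1$ at all nodes in $\Omega$, and let $v=\cH^c(u_\Delta)$.
The legs issuing from a corner in $\Omega$ end at four dual nodes, so minimality forces $v=1$ at that corner.
Therefore
\begin{equation*}
\ta(v_c,v_c)=4(n-1)^2,\qquad \ta(v,v)\le\ta(u,u)=4(mn-1).
\end{equation*}
Minimality also gives $\ta(v,v_c)=0$.
Substituting $v_I+v_\Delta=v-v_c$ in~\eqref{CS}, we find
\begin{equation*}
\gamma^2\ge\frac{\ta(v_c,v_c)}{\ta(v_c,v_c)+\ta(v,v)}\ge\frac{(n-1)^2}{(n-1)^2+mn-1},
\end{equation*}
and the right-hand side tends to $1$ as $n\to\infty$ with $m$ fixed.
\end{proof}

We turn to the operator $F$.
For $v\in X_h^c$, set
\begin{equation*}
\omega_j(v)=\max_{\overline{\Omega}_j}v_j-\min_{\overline{\Omega}_j}v_j,
\qquad
R=\begin{cases}
\,1+\ln\frac{H}{h}&\text{for }d=2,\\
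\,h^{-1}&\text{for }d=3.
\end{cases}
\end{equation*}
The next lemma is a well-known form of the discrete Sobolev inequality.
Its proof combines the classical cone argument (see~\cite[Section~4.9]{BS:2008}) with averaging over a convex set (see~\cite[Lemma~7.16]{GT:2001}), and it treats both dimensions at once.

\begin{lemma}
\label{Lem:osc}
For every $v\in X_h^c$ and every $j$, we have $\omega_j(v)^2\lesssim R\,|v_j|_{H^1(\Omega_j)}^2$.
\end{lemma}
\begin{proof}
By scaling, let $|v_j|_{H^1(\Omega_j)}=1$; if this seminorm is zero, there is nothing to prove.
Then $|\nabla v_j|^2\lesssim h^{-d}$, because $\nabla v_j$ is constant on each fine element.
Fix a coarse element $K\subset\overline{\Omega}_j$ and a point $x\in K$.
By convexity, $K$ consists of the points $x+r\theta$ with $|\theta|=1$ and $0\le r\le\rho(\theta)$, where $\rho(\theta)\le H$.
Put
\begin{equation*}
E(\theta)=\int_0^{\rho(\theta)}|\nabla v_j(x+s\theta)|^2s^{d-1}\,ds,
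\quad\text{so that}\quad
\int_{|\theta|=1}E(\theta)\,d\theta=|v_j|_{H^1(K)}^2\le1.
\end{equation*}
Integrate $\nabla v_j$ along the ray from $x$ to $x+r\theta$, using the pointwise bound for $s\le h$ and the Cauchy--Schwarz inequality for $s>h$.
For almost every $\theta$ and all $r\le\rho(\theta)$, this gives
\begin{equation*}
|v_j(x+r\theta)-v_j(x)|^2\lesssim h^{2-d}+E(\theta)\int_h^Hs^{1-d}\,ds\le R\,\bigl(1+E(\theta)\bigr).
\end{equation*}
Integration against $r^{d-1}\,dr\,d\theta$ yields $\|v_j-v_j(x)\|_{L^2(K)}^2\lesssim H^dR$.
Since $|K|\gtrsim H^d$, the triangle inequality in $L^2(K)$ shows that $|v_j(x)-v_j(y)|^2\lesssim R$ for all $x,y\in K$.
The lemma follows, as $\overline{\Omega}_j$ is a connected union of $\lesssim1$ such elements.
\end{proof}

We can now prove the main result.
If the rows of $B_\Delta$ are linearly independent, then $\range(B_\Delta)$ is the whole multiplier space and the estimate holds for every $\lambda$.
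Otherwise $F$ vanishes on $\range(B_\Delta)^\perp$, and $\kappa(F)$ refers to its restriction to $\range(B_\Delta)$.

\begin{proposition}
\label{Prop:F}
In the setting above, $F=B_\Delta S^{-1}B_\Delta^T$ satisfies
\begin{equation*}
h^{2-d}\,\lambda^T\lambda\lesssim\lambda^TF\lambda\lesssim\overline{C}_F\,\lambda^T\lambda
\quad\forall\lambda\in\range(B_\Delta),
\end{equation*}
where
\begin{equation*}
\overline{C}_F=\left(\frac Hh\right)^{d-1}R=\begin{cases}
\,\frac Hh\left(1+\ln\frac Hh\right)&\text{for }d=2,\\[2pt]
\,h^{-1}\left(\frac Hh\right)^2&\text{for }d=3.
\end{cases}
\end{equation*}
In particular, $\kappa(F)\lesssim\frac Hh\left(1+\ln\frac Hh\right)$ for $d=2$ and $\kappa(F)\lesssim\left(\frac Hh\right)^2$ for $d=3$.
\end{proposition}
\begin{proof}
Let $v=\cH^c(v_\Delta)$, and consider an entry $v_j(x)-v_k(x)$ of $B_\Delta\bv_\Delta$.
By~\eqref{corner}, there is a corner $c$ with $v_j(c)=v_k(c)$, so
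\begin{equation}
\label{jump}
|v_j(x)-v_k(x)|\le|v_j(x)-v_j(c)|+|v_k(c)-v_k(x)|\le\omega_j(v)+\omega_k(v).
\end{equation}
Each subdomain takes part in $\lesssim(H/h)^{d-1}$ entries.
Hence Lemma~\ref{Lem:osc} gives
\begin{equation*}
|B_\Delta\bv_\Delta|^2\lesssim\left(\frac Hh\right)^{d-1}\sum_j\omega_j(v)^2\lesssim\overline{C}_F\,\ta(v,v)=\overline{C}_F\,\bv_\Delta^TS\bv_\Delta.
\end{equation*}
For $\bv_\Delta=S^{-1}B_\Delta^T\lambda$, this reads $|F\lambda|^2\lesssim\overline{C}_F\,\lambda^TF\lambda$.
Taking for $\lambda$ an eigenvector of the largest eigenvalue of $F$ proves the upper bound.

For the lower bound, choose $w=v_\Delta$ in~\eqref{Schur}.
The energy of $w$ on a fine element is $\lesssim h^{d-2}$ times the sum of its squared nodal values there, so
\begin{equation}
\label{Smax}
\bv_\Delta^TS\bv_\Delta\lesssim h^{d-2}\,\bv_\Delta^T\bv_\Delta.
\end{equation}
Thus $\lambda^TF\lambda\gtrsim h^{2-d}\,\lambda^TB_\Delta B_\Delta^T\lambda$.
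The matrix $B_\Delta B_\Delta^T$ is block diagonal, with one block for each dual node.
The blocks have bounded order and entries in $\{0,\pm1,2\}$, so only finitely many different blocks can occur.
Their nonzero eigenvalues are therefore $\gtrsim1$, and $\lambda^TB_\Delta B_\Delta^T\lambda\gtrsim\lambda^T\lambda$ on $\range(B_\Delta)$.
\end{proof}

The variational reduction and the lower bound are standard; cf.~\cite{LP:2017,LPP:2021,MT:2001} and~\cite[Theorem~4.1]{Park:2025}.
The saving comes from~\eqref{jump}.
A coarse interpolant removes the corner values by one globally continuous correction, whose error must then be estimated.
A single jump, however, is unchanged when a constant is subtracted on both sides, and this constant may be chosen afresh for each pair of subdomains.

To finish, we recover the bounds for $S$ from the same lemma.
Instead of stopping at a neighboring subdomain, we pass from corner to corner until $\partial\Omega$ is reached.
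This is the usual path-counting argument for discrete Poincar\'e inequalities; cf.~\cite{DS:1991}.

\begin{proposition}
\label{Prop:S}
In the setting above, $S$ satisfies
\begin{equation*}
\underline{C}_S\,\bv_\Delta^T\bv_\Delta\lesssim\bv_\Delta^TS\bv_\Delta\lesssim h^{d-2}\,\bv_\Delta^T\bv_\Delta\quad\forall\bv_\Delta,
\end{equation*}
where
\begin{equation*}
\underline{C}_S=\frac{H^2}{\overline{C}_F}=\begin{cases}
\,Hh\left(1+\ln\frac Hh\right)^{-1}&\text{for }d=2,\\
\,h^3&\text{for }d=3.
\end{cases}
\end{equation*}
\end{proposition}
\begin{proof}
The upper bound is~\eqref{Smax}.
For each $j$, draw a segment parallel to the first coordinate axis from a point of $\Omega_j$ until it first meets $\partial\Omega$.
Let $J_j$ be the set of indices $k$ such that $\overline{\Omega}_k$ meets this segment.
The part of $\Omega$ within distance $2H$ of a line has volume $\lesssim H^{d-1}$, so it contains $\lesssim H^{-1}$ subdomains.
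It follows that each $J_j$ has $\lesssim H^{-1}$ members, and that each $k$ belongs to $\lesssim H^{-1}$ of the sets $J_j$.

Let $v=\cH^c(v_\Delta)$.
Since the segment is connected, $J_j$ contains a chain of distinct subdomains, each touching the next, that leads from $\Omega_j$ to $\partial\Omega$.
Telescoping through the corners supplied by~\eqref{corner}, and using $v=0$ on $\partial\Omega$, we get $\max|v_j|\le\sum_{k\in J_j}\omega_k(v)$.
The Cauchy--Schwarz inequality, the two counts above, and Lemma~\ref{Lem:osc} now give
\begin{equation*}
\sum_j\max|v_j|^2\lesssim H^{-1}\sum_j\sum_{k\in J_j}\omega_k(v)^2\lesssim H^{-2}\sum_k\omega_k(v)^2\lesssim H^{-2}R\,\bv_\Delta^TS\bv_\Delta.
\end{equation*}
As $\bv_\Delta^T\bv_\Delta\lesssim(H/h)^{d-1}\sum_j\max|v_j|^2$, the lower bound follows.
\end{proof}

\end{document}
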